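# The Price of Computation in Top Feasible Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In top feasible arm identification, an agent samples $K$ distributions on $\mathbb R^D$ to find the $m$ most rewarding ones whose means lie in a set $P$. The original upper and lower bounds on the cost of deciding feasibility differ by a factor of $D$. We show that for convex $P$ the right factor depends on how much computation is allowed. We give feasibility tests in which $D$ is replaced by a local Dvoretzky dimension $\kappa$ of $P$. For every convex set that is rounded at the scale of the margins, we prove that an algorithm with oracle access to $P$ needs $e^{\Omega(\kappa)}$ queries to avoid the factor $\kappa$ in the worst case. Unlimited computation saves at most a further factor of order $\sqrt D$. Finally, for each $\gamma>0$ we construct explicit convex sets, with polynomial-time projections, for which a factor $\sqrt D$ suffices statistically, but every polynomial-time algorithm pays $D^{1-\gamma}$ unless learning parity with noise is easy.

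## 1 Introduction

In the top feasible arm identification problem of Katz-Samuels and Scott (2019), an agent samples sequentially from $K$ distributions on $\mathbb R^D$. It must find the $m$ arms of largest reward among those whose means lie in a given set $P$. Their algorithm, TF-LUCB, reduces this task to the *set membership problem* of deciding whether a single mean lies in $P$. For a mean at distance $\epsilon$ from the boundary, their bound for general sets is about $D\epsilon^{-2}\log(1/\delta)$ samples, and their lower bound is about $\epsilon^{-2}\log(1/\delta)$. They also note the lack of efficient algorithms for general sets.

While the factor $D$ is harmless for two-dimensional feedback, it dominates when many attributes are measured. Neither bound is right for all sets: a half-space costs nothing in the dimension, whereas an orthant costs nearly $D$ (Blanchard et al., 2018). One would like to know the right factor for a given $P$, and whether a tractable algorithm attains it. For convex sets one might expect computation to be no obstacle.

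In this paper, we show that computation is an obstacle, and we measure it. We make three contributions.

1. We give two feasibility tests for arbitrary convex sets and sub-Gaussian arms. Both replace $D$ by a local Dvoretzky dimension $\kappa\le D$, and one needs only projections onto $P$ (Theorem 3).
2. We prove that $\kappa$ is the right factor for *each* rounded convex set, among algorithms that access $P$ through at most $e^{c\kappa}$ oracle queries. The worst-case sample complexity at margin $\epsilon$ is then $\Theta(K\kappa/\epsilon^2)$ (Theorems 1 and 4). With projections alone, a dimension factor persists however small $\delta$ is (Theorem 2).
3. We show that unlimited computation improves on $K\kappa/\epsilon^2$ by at most $O(\sqrt D)$ (Theorem 4). Under a standard cryptographic assumption, a gap of nearly $\sqrt D$ occurs for explicit sets, even against polynomial-time algorithms designed for those sets (Theorem 5).

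## 2 Related Work

Constrained pure exploration has since been studied with a fixed budget (Faizal and Nair, 2022), for Pareto sets (Kone et al., 2025), and for the feasibility of linear programs (Gangrade et al., 2024). The lower bounds in these works are information-theoretic.

The closest work is by Blanchard et al. (2018), who test a convex hypothesis on a Gaussian mean. For $\rho$-rounded sets they show that $O(\epsilon^{-2}+D/(\rho\epsilon))$ samples suffice. This is sharp up to logarithms for an inflated orthant, but for a ball $D$ improves to $\sqrt D$. They ask for a localized notion of rounding that describes every set. Our $\kappa$ does this for oracle algorithms on rounded sets, including the ball. Wei et al. (2019) treat pairs of cones. Goldenshluger et al. (2015) give efficient and nearly optimal tests when *both* hypotheses are convex.

Known gaps between statistics and computation usually come from an intractable parameter set (Berthet and Rigollet, 2013; Chandrasekaran and Jordan, 2013). To our knowledge, Theorem 5 is the first such gap for membership in a convex set with efficient projections. Combining codes and cryptography to separate sample complexities goes back to Decatur et al. (2000).

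We use several classical ideas. The Dvoretzky dimension is due to Milman (1971), and Figiel et al. (1977) bound it by the logarithm of the number of facets. Hiding a spike or a cut from an oracle is standard in computational convexity (Brieden et al., 2001). Our tests combine data splitting (Cox, 1975; Wasserman et al., 2020) with the intersection-union principle (Berger, 1982). The $\sqrt D$ bound uses the usual lower bound for Gaussian signal detection (Ingster and Suslina, 2003).

## 3 Problem Statement

**Notation.** We write $|x|$ for the Euclidean norm, $B$ for the closed unit ball, and $g$ for a standard Gaussian vector. The letters $c,C$ denote positive universal constants. Throughout, $P$ is closed, convex, nonempty and different from $\mathbb R^D$. Its support function is $h(u)=\sup_{x\in P}\langle u,x\rangle$, and its *signed distance* is
$$s(x)=\max_{|u|=1}\{\langle u,x\rangle-h(u)\}.\tag{1}$$
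This function is convex and 1-Lipschitz. It equals $\operatorname{dist}(x,P)$ outside $P$ and $-\operatorname{dist}(x,P^c)$ inside. A maximizer in (1) is a *normal at $x$*, and it is a subgradient of $s$ at $x$. The *margin* of $x$ is $|s(x)|$.

The set $P$ is *$\rho$-rounded* if each boundary point lies in a ball of radius $\rho$ contained in $P$. Any convex set becomes $\rho$-rounded when a tolerance $\rho$ is allowed, that is, when it is replaced by $P+\rho B$.

**Problem Parameters.** Arm $i\in[K]$ has mean $\mu_i\notin\partial P$ and reward $\langle r,\mu_i\rangle$, where $r$ is a known unit vector. It is *feasible* if $\mu_i\in P$. OPT consists of the $m$ feasible arms of largest reward, or of all feasible arms if there are at most $m$. We assume that no tie makes OPT ambiguous. A *test* is an algorithm for $K=m=1$, and we write its answers as True (feasible) and False.

**Sub-Gaussian Assumption.** A sample $X$ of arm $i$ satisfies $\mathbb E e^{\langle v,X-\mu_i\rangle}\le e^{|v|^2/2}$ for all $v$. An instance is *Gaussian* if arm $i$ is $N(\mu_i,I_D)$ for each $i$.

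**Goal.** We count both samples and accesses to $P$.

**Definition 1.** *A* distance oracle *is a map that returns $s(x)$ and a normal at $x$. A* projection oracle *returns the point of $P$ nearest to $x$. A distance (projection) algorithm is* $\delta$-correct *if, for every $P$, every such oracle for $P$ and every Gaussian instance, it stops with an answer other than OPT with probability at most $\delta$.*

A distance oracle also provides projections, and it gives both distances used by the test TestF-B of Katz-Samuels and Scott. We place no limit on computation between queries. An algorithm may be tuned to a particular $P$, provided it stays correct on other convex sets.

**Definition 2.** *Let $\mu$ have margin $\epsilon>0$. Put*
$$W_\mu=\{x:s(\mu+x)\le s(\mu)+\epsilon\},\qquad \|x\|_\mu=\inf\{\lambda>0:x\in\lambda W_\mu\}.$$
*Let $\ell(\mu)=\mathbb E\|g\|_\mu$. The* local Dvoretzky dimension *is $\kappa(\mu)=\epsilon^2\ell(\mu)^2$. We also set $\kappa_P(\epsilon)=\sup\{\kappa(\mu):s(\mu)=\epsilon\}$.*

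In words, $W_\mu$ is $P-\mu$ for feasible $\mu$ and $P+2\epsilon B-\mu$ for infeasible $\mu$. It contains $\epsilon B$ and lies in a half-space tangent to $\epsilon B$, so $1/(2\pi)\le\kappa(\mu)\le D$. At a feasible point of a polyhedron with $M$ facets, $\kappa\le2\log(M+1)$. For a ball of radius $R\ge2\epsilon$, $\kappa$ is of order $1+D\epsilon/R$.

## 4 Lower Bounds

Theorem 1 bounds the cost of ruling out infeasible arms. Let $r_*$ be the $m$th largest feasible reward, or $-\infty$ if there is none. Put $\Delta_i=(r_*-\langle r,\mu_i\rangle)_+$, with the convention $0^{-2}=\infty$.

**Theorem 1.** *Let $P=\mathbb R\times P'$ be $\rho$-rounded, let $r=e_1$, and let $Q\ge1$. Take a Gaussian instance with distinct rewards and margins $\epsilon_i$. Define*
$$\tilde\kappa_i=\min(1,\rho/\epsilon_i)^2\,\kappa(\mu_i),\qquad I=\{i:\mu_i\notin P,\ \tilde\kappa_i\ge512\log(100KQ)\}.$$
*For every $0.1$-correct distance algorithm, there is a Gaussian instance with the same $P$, the same rewards, the same feasible arms and no smaller margins on which the following holds. With probability at most $1/2$, the algorithm stops using at most $Q$ queries and fewer than*
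$$\frac{10^{-5}}2\sum_{i\in I}\min\Big(\frac1{\Delta_i^2},\frac{\tilde\kappa_i}{\epsilon_i^2}\Big)$$
*samples.*

The conditions on $P$ and $r$ separate reward from feasibility, as in the lower bounds of Katz-Samuels and Scott. Each arm pays for the cheaper of the two reasons to reject it.

The proof rests on the following observation. To declare $\mu$ infeasible, an algorithm must have received a supporting hyperplane that nearly separates $\mu$ from $P$. Otherwise the replies are also consistent with a convex set that has a spike containing $\mu$. With too few samples, finding such a hyperplane takes $e^{\Omega(\kappa)}$ attempts.

Some roundedness is necessary. If $P$ is a line, $2D$ queries can verify that the set lies in that line. A chi-square test then certifies infeasibility with $O(\sqrt D/\epsilon^2)$ samples, although $\kappa$ is of order $D$.

Theorem 1 does not cover feasible arms, because one distance query can certify that a whole ball lies in $P$. A projection oracle cannot do this, which leads to a lower bound at every feasible point.

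**Theorem 2.** *Let $P\subset z+RB$, let $\mu$ be interior to $P$, and put $R_\mu^2=R^2-|\mu-z|^2$. Let $\delta\le1/256$. Suppose that a $\delta$-correct projection test, run on $N(\mu,I_D)$, returns True within $n$ samples and $Q\ge1$ queries with probability at least $1/2$. Then*
$$n\ge\frac{D\log(1/\delta)}{32R_\mu^2\log(8Q)}.$$

At the center of a ball, this is of order $D\epsilon^{-2}\log(1/\delta)/\log(8Q)$. There, reaching the change-of-measure bound $\epsilon^{-2}\log(1/\delta)$ within a constant requires $e^{\Omega(D)}$ projections, however small $\delta$ is.

## 5 TestF-S and TestF-P: Feasibility Tests for Convex Sets

**Challenge.** A test should adapt to $\kappa(\mu)$ without knowing it. Calibrating the statistic $s(\hat\mu)$ is difficult, because its bias depends on the shape of $P$ near the unknown mean.

**Algorithm.** Convexity lets both answers rest on one-dimensional confidence bounds. The bias of $s(\hat\mu)$ is upward, so a sufficiently negative value can be trusted. To show infeasibility, we choose a hyperplane with half of the data and test it on the other half.

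**Algorithm 1** TestF-S (distance oracle) and TestF-P (projection oracle)

For $j=1,2,\dots$:

1. Set $n=2^{j-1}$, $\delta_j=\delta/(20j^2)$ and $\beta=\sqrt{2\log(1/\delta_j)/n}$.
2. Let $\hat\mu$ and $\hat\mu'$ be the means of samples $1,\dots,n$ and $n+1,\dots,2n$.
3. Query $\hat\mu$ to obtain $s(\hat\mu)$ and a normal $u$. If $s(\hat\mu)+\langle u,\hat\mu'-\hat\mu\rangle>\beta$, return False. TestF-P skips this check when $\hat\mu\in P$.
4. (TestF-S) If $s(\hat\mu)<-\beta$, return True.
5. (TestF-P) Query $\lceil400\log(1/\delta_j)\rceil$ independent points $\hat\mu+\beta g$. If fewer than a tenth lie outside $P$, return True.

Write $\Lambda(x,\delta)=\log(1/\delta)+\log\log(16+1/x)$.

**Theorem 3.** *Let $P$ be any convex set, and let an arm be sub-Gaussian with mean $\mu$, margin $\epsilon$ and $\kappa=\kappa(\mu)$. With probability at least $1-\delta$, each test returns the correct answer within $C\lceil\eta\rceil$ samples, where $\eta$ is given in Table 1. On the same event, an answer False comes with a violated constraint: $\langle u,\mu\rangle>h(u)$.*

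| | TestF-B | TestF-S | TestF-P |
|---|---|---|---|
| $\mu\notin P$ | $D\Lambda(\epsilon,\delta)/\epsilon^2$ | $(\kappa+\Lambda(\epsilon,\delta))/\epsilon^2$ | $(\kappa+\Lambda(\epsilon,\delta))/\epsilon^2$ |
| $\mu\in P$ | $D\Lambda(\epsilon,\delta)/\epsilon^2$ | $(\kappa+\Lambda(\epsilon,\delta))/\epsilon^2$ | $\kappa\Lambda(\epsilon/\sqrt\kappa,\delta)/\epsilon^2$ |

Table 1: Sample bounds $\eta$. The first column is from Katz-Samuels and Scott (2019).

Theorem 3 of Katz-Samuels and Scott (2019) turns these tests into bandit algorithms. It assumes that $P$ and the means lie in the open ball of radius $1/2$ about the origin. Suppose that the test is correct on arm $i$ within $\eta_i$ samples with probability $1-\delta/(2K)$. Then, with probability $1-\delta$, TF-LUCB outputs OPT, gives a correct reason for rejecting every other arm, and takes at most
$$C\min_{(S,I)}\Big[\sum_{i\in S\cup\mathrm{OPT}}\frac{\Lambda(\Delta_i^S,\delta/K)}{(\Delta_i^S)^2}+\sum_{i\in I\cup\mathrm{OPT}}\eta_i\Big]\tag{2}$$
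samples. Here $(S,I)$ ranges over partitions of $\mathrm{OPT}^c$ into arms with reward below $r_*$ and infeasible arms. The gap $\Delta_i^S$ is the least reward difference between $i$ and an arm on the other side of the pair $(\mathrm{OPT},S)$.

With either test, the term of an infeasible arm in (2) is of order $\Delta_i^{-2}$ or $\kappa(\mu_i)/\epsilon_i^2$, up to logarithms. These are the terms of Theorem 1 when $\epsilon_i\le\rho$. Theorem 2 shows that the product of $\kappa$ and $\log(1/\delta)$ in Table 1 is needed for a ball, up to the factor $\log(8Q)$.

## 6 Three Models of Computation

We now compare oracle algorithms, unrestricted algorithms and polynomial-time algorithms on a fixed set. Let $\mathcal M(P,\epsilon)$ consist of the Gaussian instances in which all margins are at least $\epsilon$ and the $m$th and $(m+1)$th feasible rewards, if both exist, differ by at least $\epsilon$. An algorithm *has cost $T$* if it stops within $T$ samples with probability at least $0.9$ on each such instance.

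Let $T_Q(P,\epsilon)$ be the least cost of a $0.1$-correct distance algorithm, where stopping must also occur within $Q$ queries. Let $T^*(P,\epsilon)$ be the least cost of an algorithm that knows $P$ completely and needs to be $0.1$-correct only for this $P$.

**Theorem 4.** *Let $P=\mathbb R\times P'$ be $\rho$-rounded, $r=e_1$, $\epsilon\le\min(\rho,1)$ and $\kappa=\kappa_P(\epsilon)$. If $CK\log(KD/\epsilon)\le Q\le e^{c\kappa}$, then*
$$c\,\frac{K\kappa}{\epsilon^2}\le T_Q(P,\epsilon)\le C\,\frac{K\kappa}{\epsilon^2},\qquad T^*(P,\epsilon)\ge c\,\frac{K\kappa}{\sqrt D\,\epsilon^2}.$$

Thus logarithmically many queries per arm are as useful as $e^{c\kappa}$ queries. If the range of $Q$ is empty, then $\kappa$ is itself only logarithmic.

One might suspect that the factor $\sqrt D$ comes only from hiding $P$ behind an oracle. The next theorem rules this out under the learning parity with noise (LPN) assumption (Blum et al., 1993).

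**Assumption (LPN).** Let $M$ be a uniform matrix over $\mathbb F_2$ with $k$ columns and polynomially many rows. Let $z,y$ be uniform vectors, and let $e$ have independent Bernoulli$(1/4)$ entries. No family of polynomial-size circuits distinguishes $(M,Mz+e)$ from $(M,y)$ with advantage $1/4$ for infinitely many $k$.

By polynomial time we mean time polynomial in $D$ and the number of samples. We allow polynomially many bits of advice, which may depend on $P$.

**Theorem 5.** *For every $\gamma>0$ there is an explicit sequence of dimensions $D\to\infty$, margins $\epsilon\ge1/\mathrm{poly}(D)$ and $2\epsilon$-rounded convex bodies $P\subset\mathbb R^D$ with the following properties, for any $r$, $m$ and $K\le\mathrm{poly}(D)$.*

- *(a) Projections onto $P$ can be computed to accuracy $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$.*
- *(b) $T^*(P,\epsilon)\le CK\sqrt D\log(2K)/\epsilon^2$.*
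- *(c) Under LPN, every polynomial-time algorithm that is $0.1$-correct for these sets has cost greater than $KD^{1-\gamma}/\epsilon^2$ for all large $D$.*

The exponent of the gap cannot be improved. Given projections, TestF-P runs in polynomial time, and the proof of Theorem 4 shows that it is within $\sqrt D$ of $T^*$, up to logarithms, on every rounded set. For the sets of Theorem 5, the factor $D$ in the original bound is therefore statistically loose but nearly optimal for efficient algorithms.

The set is an ellipsoid with small, well-separated spikes indexed by codewords. Decoding finds the spike near any given point, which makes projection easy. Deciding whether a *noisy* point came from a spike amounts to decoding a random linear subcode.

## 7 Conclusion

We identified the local Dvoretzky dimension as the cost of feasibility for oracle algorithms on rounded convex sets. We also showed that convexity does not make statistically optimal feasibility testing tractable. Two questions remain open. We determine $T^*$ for a general rounded set only within a factor $\sqrt D$, and we do not determine $T_Q$ for sets with sharp corners and exact oracles.

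# Supplemental Material

## A Geometric Lemmas

**Lemma 1.** *Let $\mu$ have margin $\epsilon$, and write $\ell=\ell(\mu)$ and $\kappa=\kappa(\mu)$.*

*(a) Each of the events $\|g\|_\mu\ge3\ell/2$ and $\|g\|_\mu\le\ell/2$ has probability at most $e^{-\kappa/8}$.*

*(b) The difference $s(\mu+x)-s(\mu)$ is at most $\epsilon\|x\|_\mu$ if $\|x\|_\mu\le1$, and at least $\epsilon\|x\|_\mu$ if $\|x\|_\mu\ge1$.*

*(c) For $0<\epsilon_0\le\epsilon$, we have $\ell^2\le25\kappa_P(\epsilon_0)/\epsilon_0^2$.*

*Proof.* (a) Since $\epsilon B\subset W_\mu$, the gauge is $1/\epsilon$-Lipschitz. Apply Gaussian concentration.

(b) The function $x\mapsto s(\mu+x)-s(\mu)$ is convex and vanishes at $0$. It is at most $\epsilon$ on $W_\mu$ and equals $\epsilon$ on $\partial W_\mu$. Use convexity along the ray through $x$.

(c) Let $u$ be a normal at $\mu$, and put $\mu'=\mu+(\epsilon_0-s(\mu))u$. The point $\mu-s(\mu)u$ lies in $P$ and on its supporting hyperplane with normal $u$. Hence $s(\mu')=\epsilon_0$. Also $|\mu-\mu'|\le2\epsilon$. For $x\in W_{\mu'}$,
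$$s(\mu+x)-s(\mu)\le2\epsilon_0+2\epsilon+\epsilon\le5\epsilon.$$
By convexity $x/5\in W_\mu$, so $\ell\le5\ell(\mu')$. ∎

**Lemma 2.** *Let $P$ be $\rho$-rounded, let $s(\mu)=\epsilon>0$, and let $u$ be the normal at $\mu$. Put $\theta=\min(1,\rho/\epsilon)$ and $\mu^0=\mu-(1+\theta)\epsilon u$. Then $s(\mu^0)\le-\theta\epsilon$, and*
$$\|x\|_\mu\ge2\ \Rightarrow\ s(\mu^0+x)\ge\epsilon,\qquad \|x\|_\mu\le\theta/10\ \Rightarrow\ s(\mu^0+x)\le-\theta\epsilon/2.$$

*Proof.* The inner ball at the boundary point $\mu-\epsilon u$ is tangent to the supporting hyperplane there. It therefore contains $\mu^0+\theta\epsilon B$, which proves the first claim.

We have $|\mu-\mu^0|\le2\epsilon$. If $\|x\|_\mu\ge2$, Lemma 1(b) gives $s(\mu+x)\ge3\epsilon$, so $s(\mu^0+x)\ge\epsilon$. If $\|x\|_\mu\le\theta/10$, then $10x/\theta\in W_\mu$, so $s(\mu^0+10x/\theta)\le4\epsilon$. Convexity gives
$$s(\mu^0+x)\le-(1-\theta/10)\theta\epsilon+(\theta/10)4\epsilon\le-\theta\epsilon/2.\qquad∎$$

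## B Proof of Theorem 1

Fix a distance oracle for $P$. For $i\in I$, take $\theta_i$ and $\mu_i^0$ from Lemma 2, and put
$$\ell_i=\ell(\mu_i),\quad t_i=4/\ell_i,\quad w_i=10^{-5}\min(\Delta_i^{-2},\theta_i^2\ell_i^2),\quad n_i=\lfloor w_i\rfloor.$$
Note that $\theta_i^2\ell_i^2=\tilde\kappa_i/\epsilon_i^2$. Throughout, OPT refers to the original instance.

**Step 1: a random instance.** Replace each $\mu_i$, $i\in I$, by $\tilde\mu_i=\mu_i^0+t_ig_i$, where the $g_i$ are independent standard Gaussians on $e_1^\perp$. Since $P$ is a cylinder, normals are orthogonal to $e_1$ and the gauges ignore the first coordinate. In particular, rewards do not change. By Lemmas 1(a) and 2, with probability at least $0.99$ we have $s(\tilde\mu_i)\ge\epsilon_i$ for all $i\in I$. Call such a draw *good*.

**Step 2: no reply separates an undersampled arm.** Fix $i\in I$. Run the algorithm until it stops, requests sample $n_i+1$ of arm $i$, or would exceed $Q$ queries. Let $\mathcal F$ be generated by the algorithm's randomness, the other arms' means and samples, and the first $n_i$ samples of arm $i$. The normals returned in this truncated run are $\mathcal F$-measurable.

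Gaussian conditioning gives $t_ig_i=a+a'$, where $a=\mathbb E[t_ig_i\mid\mathcal F]$ and $a'$ is independent of $\mathcal F$. Both are centered isotropic Gaussians on $e_1^\perp$. Their coordinate variances are at most $n_it_i^4$ and $t_i^2$, respectively.

By Lemma 1(a), with probability at least $0.99$,
$$\|a\|_{\mu_i}\le\tfrac32\ell_i\sqrt{n_i}\,t_i^2=24\sqrt{n_i}/\ell_i\le\theta_i/10.$$
Condition on $\mathcal F$ and take a union bound. All returned normals satisfy $\langle u,a'\rangle\le\theta_i\epsilon_i/4$, except with probability $Qe^{-\tilde\kappa_i/512}\le0.01$. Now (1) and Lemma 2 show that, with probability at least $0.98$, every returned normal satisfies
$$\langle u,\tilde\mu_i\rangle-h(u)\le s(\mu_i^0+a)+\langle u,a'\rangle\le-\theta_i\epsilon_i/4.\tag{3}$$

**Step 3: a hidden spike.** Condition on the means. Choose $\zeta$ uniformly in $(0,\theta_i\epsilon_i/4)$, and let $P_\zeta$ be the closed convex hull of $P$ and $\tilde\mu_i+\zeta B$. Its support function on unit vectors is
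$$\max\{h(u),\langle u,\tilde\mu_i\rangle+\zeta\}.$$
By (1), any reply for $P$ whose normal satisfies $\langle u,\tilde\mu_i\rangle+\zeta\le h(u)$ is also a valid reply for $P_\zeta$. Choose an oracle for $P_\zeta$ that keeps all such replies. On the event (3), the truncated runs with the two oracles coincide.

A point of $P_\zeta\setminus P$ is interior to $P_{\zeta'}$ for every $\zeta'>\zeta$. Hence, almost surely, no mean lies on $\partial P_\zeta$.

If $\Delta_i>0$, also raise the reward of arm $i$ by an amount in $(\Delta_i,2\Delta_i)$ that keeps the rewards distinct. This changes the law of its first $n_i$ samples by at most $\sqrt{n_i}\Delta_i<0.01$ in total variation. In the resulting instance, arm $i$ is feasible with reward above $r_*$, so OPT is a wrong answer.

Let $E_i$ be the event that, with the oracle for $P$, the algorithm outputs OPT using at most $Q$ queries and at most $n_i$ samples of arm $i$. Correctness on the modified instance gives
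$$\Pr(E_i)\le0.1+0.01+0.02=0.13.$$

**Step 4: summing over arms.** Let $w=\sum_{i\in I}w_i$. Suppose that the algorithm outputs OPT with at most $Q$ queries and fewer than $w/2$ samples. An arm sampled more than $n_i$ times is sampled more than $w_i$ times, so $\sum_iw_i\mathbf 1_{E_i}>w/2$. By Markov's inequality, this has probability at most $0.26$.

Some good draw therefore gives it conditional probability at most $0.27$. On that instance, any other answer has probability at most $0.1$. The total is less than $1/2$. ∎

## C Proof of Theorem 2

Put $\omega^2=2\log(8Q)/D$ and $t=2R_\mu/\omega$. Independently of the run, draw $w$ uniformly from the unit vectors with $\langle w,\mu-z\rangle\ge0$. Let $v=2(\mu-z)+tw$, so that $|v|\ge t$.

A spherical cap at height $\omega$ has measure at most $e^{-D\omega^2/2}$ (Ball, 1997, Lemma 2.2). Hence, with probability at least $1-2Qe^{-D\omega^2/2}=3/4$, each of the first $Q$ returned points $\mu+x$ satisfies $\langle w,x\rangle\le\omega|x|$. These points lie in $z+RB$, so $|x|^2+2\langle x,\mu-z\rangle\le R_\mu^2$. It follows that
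$$\langle v,x\rangle\le R_\mu^2-|x|^2+t\omega|x|\le2R_\mu^2.$$

Thus all these points lie in $P_v=P\cap\{y:\langle v,y-\mu\rangle\le2R_\mu^2\}$, and they are also the projections onto $P_v$. For some fixed $v$, the test run on $\mu$ and $P_v$ therefore returns True within $n$ samples with probability at least $1/4$.

The mean $\mu+2R_\mu\omega v/|v|$ lies outside $P_v$, so under that mean the same event has probability at most $\delta$. The data processing inequality for relative entropy gives
$$2nR_\mu^2\omega^2\ge\tfrac14\log(1/\delta)-\log2\ge\tfrac18\log(1/\delta).\qquad∎$$

## D Proof of Theorem 3

We use Talagrand's comparison theorem in the following form (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Suppose that $\mathbb Ee^{\langle v,Z\rangle}\le e^{|v|^2/2}$ for all $v$, and that $0\in T\subset RB$. Then, with probability at least $1-\delta$,
$$\sup_{v\in T}\langle v,Z\rangle\le C\Big(\mathbb E\sup_{v\in T}\langle v,g\rangle+R\sqrt{\log(2/\delta)}\Big).\tag{4}$$

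Let $u^*$ be a normal at $\mu$. At stage $j$, write $\xi=\hat\mu-\mu$ and $\xi'=\hat\mu'-\mu$. Except with probability $5\delta_j$, the following hold:

- $\langle u^*,\xi\rangle\ge-\beta$, and hence $s(\hat\mu)\ge s(\mu)-\beta$.
- $|\langle u,\xi'\rangle|\le\beta$, since $u$ is independent of $\xi'$.
- The fraction in step 5 differs from its conditional mean by less than $0.04$, by Hoeffding's inequality.

Since $\sum_j5\delta_j\le\delta/2$, we may assume that they hold at all stages.

**Correctness.** The statistic in step 3 equals $\langle u,\mu\rangle-h(u)+\langle u,\xi'\rangle$. So False implies $\langle u,\mu\rangle>h(u)$. True in step 4 implies $s(\mu)<0$. If $\mu\notin P$, a point in step 5 lies outside $P$ whenever $\langle u^*,g\rangle>1$. This has probability above $0.15$, so step 5 does not return True.

**Termination.** Apply (4) to $\sqrt n\,\xi$ and the polar of $W_\mu$, which lies in $\epsilon^{-1}B$. Consider the first stage with $n\ge C\eta$. There $\beta\le\epsilon/8$, and $\|\xi\|_\mu\le1/8$ except with probability $\delta/2$.

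Suppose that $\mu\notin P$. Then $s(\hat\mu)>0$, so both tests perform step 3. The subgradient inequality gives $\langle u,\xi\rangle\le s(\mu+2\xi)-s(\mu+\xi)$. By Lemma 1(b),
$$\langle u,\mu\rangle-h(u)=s(\mu+\xi)-\langle u,\xi\rangle\ge2s(\mu+\xi)-s(\mu+2\xi)\ge\tfrac74\epsilon-\tfrac54\epsilon=\tfrac\epsilon2.$$
The statistic is at least $\epsilon/2-\beta>\beta$, so the answer is False.

Suppose that $\mu\in P$. Lemma 1(b) gives $s(\hat\mu)\le-7\epsilon/8<-\beta$, so TestF-S stops. For TestF-P, the value of $\eta$ also ensures $\beta\ell(\mu)\le0.03$. The point $\hat\mu+\beta g$ lies outside $P$ only if $\beta\|g\|_\mu>7/8$. By Markov's inequality this has probability below $0.04$, so TestF-P stops. ∎

## E Proof of Theorem 4

**Upper bound.** Run TestF-S on every arm with $\delta=0.05/K$. If more than $m$ arms are feasible, sample those arms equally. At sample sizes $2^j$, form reward confidence intervals with error $\delta_j$ each, and stop when the top $m$ intervals separate from the others.

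By Theorem 3 and Lemma 1(c), this algorithm is $0.1$-correct and has cost $CK(\kappa+\Lambda(\epsilon,0.05/K))/\epsilon^2$. It uses at most $CK\log(KD/\epsilon)$ queries on the event that it meets this bound. The assumed range of $Q$ implies $\Lambda(\epsilon,0.05/K)\le C\kappa$.

**Lower bound on $T_Q$.** Choose $\mu$ with $s(\mu)=\epsilon$ and $\kappa(\mu)\ge\kappa/2$. Give all $K$ arms the constraint coordinates of $\mu$ and distinct rewards. No arm is feasible, so every $\Delta_i$ is zero. The range of $Q$ gives $I=[K]$, and Theorem 1 applies.

For the last claim we use an embedding lemma, which is also needed in Section F.

**Lemma 3.** *Let $\pi$ be a prior with $\pi\{s\ge\epsilon\}\ge1-0.01/K$. Suppose that an algorithm is $0.1$-correct for $P$ and has cost $T$. Then there is a test with $n=\lfloor10T/K\rfloor$ Gaussian samples that returns False with probability at least $0.7$ when $\mu\sim\pi$, and at most $0.11$ when $\mu$ is interior to $P$. It is efficient if the algorithm is efficient and $\pi$ can be sampled efficiently.*

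*Proof.* Place the unknown arm in a uniformly random position among $K-1$ simulated arms with independent means from $\pi$. Return False if and only if the algorithm outputs $\varnothing$ within $T$ samples, at most $n$ of them from the unknown arm.

If $\mu\sim\pi$, the algorithm outputs $\varnothing$ within $T$ samples with probability at least $0.79$. In that case fewer than $K/10$ arms are sampled more than $n$ times. The position is independent of the run, so False has probability at least $0.79\cdot0.9>0.7$. If $\mu$ is feasible, $\varnothing$ is a wrong answer, so False has probability at most $0.1+0.01$. ∎

**Lower bound on $T^*$.** Keep the same $\mu$, and take $\mu^0$ from Lemma 2. Let $\pi$ be the law of $\mu^0+tg$ with $t=4/\ell(\mu)$. By Lemmas 1(a) and 2, it satisfies the hypothesis of Lemma 3.

The sample mean is sufficient for distinguishing $\pi$ from $\mu^0$. The relative entropy between its two laws is
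$$\tfrac D2\big(nt^2-\log(1+nt^2)\big)\le\tfrac D4n^2t^4.$$
Their total variation distance exceeds $1/2$ by Lemma 3. Pinsker's inequality gives $nt^2\ge\sqrt{2/D}$. Hence $T\ge Kn/10\ge cK\kappa/(\sqrt D\epsilon^2)$. This argument does not use the assumption that $P$ is a cylinder. ∎

## F Proof of Theorem 5

### F.1 The sets

Consider the Reed–Solomon code of length $2^b$ and dimension $2^{b-1}$ over $\mathbb F_{2^b}$. Writing symbols in binary gives a linear code of length $b2^b$ and rate $1/2$, with encoding matrix $G_b$. We use three standard properties:

- Its relative distance exceeds $1/(2b)$.
- A fraction $1/(4b)$ of bit errors can be corrected in polynomial time.
- Any $2^{b-1}$ rows of $G_b$ are linearly independent, because any $2^{b-1}$ symbols of a random codeword are jointly uniform.

Fix an integer $p\ge2/\gamma$. For large $j$, put
$$k=2^j,\quad b=pj,\quad b'=b+j,\quad N=b2^b,\quad N'=b'2^{b'},\quad D=N'+N.$$
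Then $b'\le2b$, $kN\le N'$, $D\le3kN$ and $k\le\min(D^{\gamma/2},\sqrt D)$. Also $D$ is polynomial in $k$.

For a bit string $y$ of length $L$, let $\chi(y)=((-1)^{y_i})_i/\sqrt{2L}$. For $A\in\mathbb F_2^{(N/2)\times k}$ and $w\in\mathbb F_2^{N/2}$, define the unit vector
$$v(A,w)=\big(\chi(G_{b'}\operatorname{vec}A),\ \chi(G_bw)\big),$$
where $\operatorname{vec}A$ is padded with zeros. In either block, distinct codewords are mapped to points at distance at least $d_0=(2b)^{-1/2}$.

Let $\mathcal V$ consist of the vectors $v(A,Az)$, over all $A$ and all $z\in\mathbb F_2^k$. Let $\Gamma$ be the linear map that divides the second block by $D$. Set
$$\alpha=\frac1{1000b},\qquad U=\operatorname{conv}\big((1-\alpha)B\cup\mathcal V\big),\qquad\epsilon=\frac\alpha{3D},\qquad P=\Gamma U+2\epsilon B.$$

If $v\in\mathcal V$, then $s(\Gamma v)\le-2\epsilon$. If $v=v(A,w)\notin\mathcal V$, its inner product with each point of $\mathcal V$ is at most $1-d_0^2/2<1-\alpha$. Then $\operatorname{dist}(v,U)\ge\alpha$, and so $s(\Gamma v)\ge\alpha/D-2\epsilon=\epsilon$.

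**Lemma 4.** *Let $U_v=\operatorname{conv}((1-\alpha)B\cup\{v\})$. Then $U=\bigcup_{v\in\mathcal V}U_v$. Moreover, every $x\in U_v$ with $|x|>1-\alpha$ satisfies $|x-v|^2\le2\alpha$.*

*Proof.* If $u$ is a unit vector with $\langle u,v\rangle\ge1-\alpha$, then $|u-v|^2\le2\alpha$. Since $8\alpha<d_0^2$, at most one $v\in\mathcal V$ has this property for a given $u$. Each exposed face of $U$ thus lies in a single $U_v$. Every point of $U$ lies on a segment from $0$ to a boundary point, which proves the first claim.

For the second, write $x=\lambda v+(1-\lambda)y$ with $|y|\le1-\alpha$ and $\lambda>0$. Then
$$(1-\alpha)^2<|x|^2=\lambda+(1-\lambda)|y|^2-\lambda(1-\lambda)|v-y|^2.$$
This gives $(1-\lambda)|v-y|^2\le2\alpha$, and $|x-v|=(1-\lambda)|v-y|$. ∎

### F.2 Proof of (a)

Let $u$ be a unit vector. If $\langle u,v\rangle\ge1-\alpha$ for some $v\in\mathcal V$, then $|u-v|^2\le2\alpha$. The signs of $u$ and $v$ then disagree on a fraction at most $4\alpha<1/(8b)$ of each block. So we can find $v$ by decoding both blocks and checking that $w$ lies in the column space of $A$.

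This solves linear optimization over $U$, and hence over $P$. We have $2\epsilon B\subset P\subset2B$, so the equivalence of weak optimization and weak separation applies (Grötschel et al., 1988, Chapter 4). The ellipsoid method then minimizes the strongly convex function $|x-y|^2$ over $y\in P$ to the required accuracy.

### F.3 Proof of (b)

Let $d=\operatorname{dist}(\mu,\Gamma U)$. We estimate $d$ from two independent sample means, each of $n=\lceil C\sqrt D/\epsilon^2\rceil$ samples.

**Choosing a spike.** Apply $\Gamma^{-1}$ to the first sample mean. Choose the matrix $\hat A$ whose encoding is nearest to the first block. Then choose the nearest of the at most $2^k$ points $v(\hat A,\hat Az)$, and call it $\hat v$. Always $\operatorname{dist}(\mu,\Gamma U_{\hat v})\ge d$. We claim that if $d\le3\epsilon$, equality holds with probability at least $0.98$.

If the nearest point of $\Gamma U$ lies in the ellipsoid $(1-\alpha)\Gamma B$, any $\hat v$ gives equality. Otherwise, by Lemma 4, it lies in some $\Gamma U_v$ with
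$$|\Gamma^{-1}\mu-v|\le\sqrt{2\alpha}+\alpha\le d_0/10.$$
The noise in the first block has mean square at most $D/n\le\alpha^2/D$. So $\hat A$ is correct with probability at least $0.99$.

A wrong second block is chosen only if the noise in the direction from $v$ to that candidate exceeds $d_0/2-d_0/10>\alpha$. That noise has variance $D^2/n\le\alpha^2/(9C\sqrt D)$. A union bound over the $2^k\le2^{\sqrt D}$ candidates proves the claim.

**Estimating the distance.** The set $\Gamma U_{\hat v}$ is invariant under blockwise orthogonal maps that fix $\hat v$. Its distance from $\mu$ is therefore a 1-Lipschitz function of four numbers. In each block, these are the component of $\mu$ along $\hat v$ and the norm of the orthogonal remainder.

The second sample mean estimates the two components with error $O(n^{-1/2})$. For the norms, note that if $Y\sim N(x,I_L/n)$, then $|Y|^2-L/n$ has mean $|x|^2$ and variance $4|x|^2/n+2L/n^2$. By Chebyshev's inequality, $(|Y|^2-L/n)_+^{1/2}$ is within $O(D^{1/4}/\sqrt n)$ of $|x|$ with probability $0.99$. For large $C$, we obtain an estimate $\hat d$ within $\epsilon/4$ of $\operatorname{dist}(\mu,\Gamma U_{\hat v})$ with probability at least $0.95$.

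**The algorithm.** Take the median of $O(\log(2K))$ independent copies of $\hat d$. Return True if it is at most $3\epsilon/2$ and False if it is at least $5\epsilon/2$. Otherwise run TestF-S with $\delta=0.01/K$.

Feasibility is equivalent to $d\le2\epsilon$. So, except with probability $0.05/K$, the answer is correct, and the fallback is unused if the margin is at least $\epsilon$. Using this test in the algorithm of Section E gives (b), since $\log\log(1/\epsilon)\le\sqrt D$ for large $D$.

### F.4 Proof of (c)

Let $\pi_0$ be the law of $\Gamma v(A,Az)$ and let $\pi_1$ be the law of $\Gamma v(A,w)$, for independent uniform $A,z,w$. Under $\pi_0$ the mean is interior to $P$. Under $\pi_1$ it satisfies $s\ge\epsilon$, except with probability $2^{k-N/2}\le0.01/K$.

Suppose that (c) fails. For infinitely many $j$, Lemma 3 then gives a polynomial-time test that distinguishes $\pi_0$ from $\pi_1$ with advantage above $1/2$, using $n\le10D^{1-\gamma}/\epsilon^2$ samples. We simulate its input from an LPN challenge.

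**The noise as a binary channel.** It suffices to simulate the sample mean, because the conditional law of the samples given their mean does not depend on $\mu$. Let $x$ be the codeword in the second block. After multiplication by $\sqrt n$, the coordinates of that block of the sample mean are independent $N(a(-1)^{x_i},1)$, where
$$a^2=\frac n{2ND^2}\le\frac{45D^{1-\gamma}}{\alpha^2N}\le\frac{135\,k}{\alpha^2D^\gamma}\le Cb^2D^{-\gamma/2}.$$
The absolute value $R_i$ of such a coordinate has a law that does not depend on $x_i$. Given $R_i$, its sign equals $(-1)^{x_i}$ with probability $(1+\tanh(aR_i))/2$.

Generate the $R_i$. Put each $i$ in a set $J$, independently, with probability $\min(1,2\tanh(aR_i))$. For $i\notin J$, use a uniform sign. For $i\in J$, use $(-1)^{x_i+e_i}$ with independent $e_i\sim\text{Bernoulli}(1/4)$. This gives exactly the right conditional law whenever $2\tanh(aR_i)\le1$ for all $i$.

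With probability $1-o(1)$, all $R_i\le\log D$, so this condition holds. Moreover $\mathbb E|J|\le4aN=o(2^b)$, so $|J|\le2^{b-1}$ with probability $1-o(1)$. If either condition fails, the reduction answers arbitrarily.

**The reduction.** Having generated $(R_i)$ and $J$, take $|J|$ rows $(M,y)$ of an LPN challenge with $2^{b-1}$ rows. Let $G_J$ consist of the rows of $G_b$ indexed by $J$. It has full row rank. Sample $A$ uniformly subject to $G_JA=M$. Then $A$ is uniform and independent of $(R_i)$ and $J$. Generate the first block of the sample mean from $A$, and use $(-1)^{y_i}$ as the signs on $J$.

If $y=Mz+e$, then $y=(G_bAz)_J+e$, and we have simulated $\pi_0$. If $y$ is uniform, then $(A,y)$ has the same law as $(A,(G_bw)_J+e)$ for an independent uniform $w$, and we have simulated $\pi_1$.

The test reads only polynomially many bits, so generating the real variables to polynomial precision adds $o(1)$ error. We obtain an LPN distinguisher of size polynomial in $k$, with advantage at least $1/2-o(1)$ for infinitely many $k$. This contradicts the assumption. ∎
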